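# A SHORT PROOF OF WEAK CONVERGENCE FOR THE PENALIZED ONLINE GRADIENT METHOD WITH STOCHASTIC INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract** *The weak convergence theorem of Shao, Wu and Li states that the gradient of a penalized error function tends to zero during online training with reshuffled samples. We derive it from one elementary inequality for a block of training cycles. Applied to a single cycle, the inequality shows that the error converges. Applied to a longer block, it shows that the gradient vanishes. The proof covers every order of the samples and every initial learning rate, and it also bounds the weights. An example shows that the monotonicity assertion used in the original proof does not hold in general.*

**Key words** *Feedforward neural network, Online gradient algorithm, Penalty term, Random reshuffling, Convergence, Boundedness.*

**AMS subject classifications** 68T07, 90C26

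## 1 Introduction

In online training of a feedforward neural network, the weights are corrected after each sample, and the samples are usually reshuffled after each cycle. A penalty term is often included to keep the weights small. Building on the unpenalized case [2], Shao, Wu and Li [1, Theorem 7] gave a weak convergence theorem for this procedure: the gradient of the error function tends to zero. More general results on incremental gradient methods appear in [3–7]. The simplest earlier proof known to us is that of Li, Milzarek and Qiu [5, Lemmas 3.1, 3.2 and Proposition 3.3]. It covers the theorem of [1] once finitely many cycles are discarded and the weights inside a cycle are accounted for.

The proofs in [1] and [5] follow the same plan. A descent estimate for one cycle is summed to show that a weighted series of squared gradients converges. This makes the gradient vanish along a subsequence. A further estimate controls how fast the gradient can change, and another argument then excludes oscillation. That last argument is a lemma on sequences in [1], quoted from [2], and a construction of two interlaced subsequences in [5] (cf. also [4,6,8]).

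In this paper we estimate the descent over any number of consecutive cycles, which takes no more work than estimating it over one. The theorem then follows directly. The series of gradients, the estimate of their increments and the oscillation argument all disappear, and the weights inside a cycle need no separate treatment.

Our contribution is this shorter proof, and its ingredients have precedents. Grouping steps by their total learning rate is a classical device of stochastic approximation; see Tadić [9]. Qiu, Ma and Milzarek [10] use it for a momentum method, by summing descent and noise estimates over a fixed partition into blocks. Here the block moves with the iterate, and nothing is summed over blocks. Our final passage to the limit is analogous to the direct proof of Barbălat's lemma by Farkas and Wegner [11]. Lemma 1 is standard, and one-cycle versions of Lemma 2 can be found in [5,12].

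We work with the network of [1], which has $N$ inputs, one output and a sigmoid transfer function $\sigma$. For training samples $\{\xi^i,O^i\}_{i=1}^J\subset\mathbb R^N\times\mathbb R$ and a penalty coefficient $\lambda>0$, put

$$f_i(t)=\frac12\big(O^i-\sigma(t)\big)^2,\qquad \phi_i(t)=f_i(t)+\frac\lambda2t^2 .$$

The error function of the weight $\omega\in\mathbb R^N$ is

$$E(\omega)=\sum_{i=1}^Je_i(\omega),\qquad e_i(\omega)=\phi_i(\omega\cdot\xi^i)\ge0. \tag{1.1}$$

Let $\pi_n$ be the permutation of $\{1,\dots,J\}$ used in cycle $n$. From any $\omega^0\in\mathbb R^N$, the algorithm computes

$$\omega^{nJ+j}=\omega^{nJ+j-1}-\eta_n\nabla e_{\pi_n(j)}(\omega^{nJ+j-1}),\qquad j=1,\dots,J;\ n=0,1,\dots. \tag{1.2}$$

The permutations are arbitrary, so our results hold for every realization of the stochastic inputs. The learning rates are given by

$$\frac1{\eta_{n+1}}=\frac1{\eta_n}+\beta,\qquad \eta_0>0,\quad\beta>0. \tag{1.3}$$

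Apart from positivity, the proof uses only the following consequences of (1.3):

$$\sum_{n=0}^\infty\eta_n=\infty,\qquad\sum_{n=0}^\infty\eta_n^3<\infty. \tag{1.4}$$

We keep the standing hypothesis of [1], although only its last bound is needed.

**Assumption 1** The functions $|f_i|$, $|f_i'|$ and $|f_i''|$, $1\le i\le J$, are bounded on $\mathbb R$ by a constant $C>0$.

Section 2 contains the block inequality. Section 3 deduces the convergence of the error, the boundedness of the weights and the weak convergence theorem, without the restriction on $\eta_0$ imposed in [1]. Section 4, which is independent of the proof, examines the monotonicity assertion of [1]. Throughout, $\|\cdot\|$ is the Euclidean norm.

## 2 Preliminary lemmas

Write

$$E_n=E(\omega^{nJ}),\qquad M=C+\lambda,\qquad L_i=M\|\xi^i\|^2,\qquad L=\sum_{i=1}^JL_i,\qquad K=24L^3 .$$

**Lemma 1** Under Assumption 1,

(1) $\nabla e_i$ is $L_i$-Lipschitz, and hence $\nabla E$ is $L$-Lipschitz;

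(2) $\displaystyle\sum_{i=1}^J\|\nabla e_i(\omega)\|\le\sqrt{2LE(\omega)}$ for all $\omega\in\mathbb R^N$.

**Proof** We have $\nabla e_i(\omega)=\phi_i'(\omega\cdot\xi^i)\xi^i$ and $|\phi_i''|\le M$, which gives (1). By Taylor's formula,

$$0\le\phi_i\Big(t-\frac{\phi_i'(t)}M\Big)\le\phi_i(t)-\frac{\phi_i'(t)^2}{2M}.$$

Thus $\|\nabla e_i\|\le\sqrt{2L_ie_i}$, and the Cauchy–Schwarz inequality gives (2). ∎

**Lemma 2 (Block inequality)** Let Assumption 1 hold. Let $n<m$, put $h=\eta_n+\dots+\eta_{m-1}$, and suppose that $2Lh\le1$. Then for every $k$ with $nJ\le k\le mJ$,

$$E_m+\frac h2\|\nabla E(\omega^k)\|^2\le(1+Kh^3)E_n. \tag{2.1}$$

**Proof** Let $d$ be the diameter of $W=\{\omega^{nJ},\omega^{nJ+1},\dots,\omega^{mJ}\}$. For $n\le p<m$, let $z_{p,i}\in W$ be the weight at which sample $i$ is used in cycle $p$. The steps leading from $\omega^{nJ}$ to $\omega^{mJ}$ are the vectors $-\eta_p\nabla e_i(z_{p,i})$, one for each pair $(p,i)$. By Lemma 1(1),

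$$\|\nabla e_i(z_{p,i})-\nabla e_i(w)\|\le L_id\qquad\text{for all }w\in W. \tag{2.2}$$

The diameter is at most the total length of the steps. Hence (2.2) with $w=\omega^{nJ}$ and Lemma 1(2) give

$$d\le\sum_{p,i}\eta_p\|\nabla e_i(z_{p,i})\|\le h\big(\sqrt{2LE_n}+Ld\big).$$

Since $Lh\le\frac12$, it follows that

$$d^2\le8Lh^2E_n. \tag{2.3}$$

Now put $g=\nabla E(\omega^k)$. By (2.2) with $w=\omega^k$,

$$\omega^{nJ}-\omega^{mJ}=\sum_{p,i}\eta_p\nabla e_i(z_{p,i})=h(g+a),\qquad\|a\|\le Ld.$$

The segment from $\omega^{nJ}$ to $\omega^{mJ}$ lies within distance $d$ of $\omega^k$. So the mean value theorem and Lemma 1(1) give

$$E_n-E_m=(g+b)\cdot(\omega^{nJ}-\omega^{mJ}),\qquad\|b\|\le Ld.$$

Using $2Ld\|g\|\le\frac12\|g\|^2+2L^2d^2$, we obtain

$$\frac{E_n-E_m}h=(g+a)\cdot(g+b)\ge\|g\|^2-2Ld\|g\|-L^2d^2\ge\frac12\|g\|^2-3L^2d^2 .$$

Inserting (2.3) proves (2.1). ∎

## 3 Main results

We first apply Lemma 2 to a single cycle. The result takes the place of the monotonicity theorem of [1].

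**Theorem 3 (Error convergence theorem)** Let Assumption 1 hold, and let $\{\omega^k\}$ be generated by (1.2) and (1.3), with any $\omega^0$, any $\eta_0,\beta>0$ and any permutations. Then $E_n$ converges to a finite limit $E_*$.

**Proof** For all large $n$, (2.1) with $m=n+1$ gives $E_{n+1}\le(1+K\eta_n^3)E_n$. By (1.4), the products $P_n=\prod_{p\ge n}(1+K\eta_p^3)$ are finite and tend to $1$. The nonnegative sequence $P_nE_n$ is eventually nonincreasing. Hence it converges, and so does $E_n$. ∎

The next result recovers [1, Theorem 6]. It is not needed for weak convergence.

**Theorem 4 (Boundedness theorem)** In the setting of Theorem 3, the sequence $\{\omega^k\}$ is bounded.

**Proof** The seminorm $|v|_*=\big(\sum_i(v\cdot\xi^i)^2\big)^{1/2}$ is a norm on the finite-dimensional space $V=\operatorname{span}\{\xi^1,\dots,\xi^J\}$. By (1.2) and (1.1),

$$\omega^{nJ}-\omega^0\in V,\qquad|\omega^{nJ}-\omega^0|_*\le\sqrt{2E_n/\lambda}+|\omega^0|_* .$$

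So $\{\omega^{nJ}\}$ is bounded by Theorem 3. For large $n$ and $0\le j\le J$, (2.3) with $m=n+1$ gives $\|\omega^{nJ+j}-\omega^{nJ}\|^2\le8L\eta_n^2E_n$, which tends to zero. ∎

Applying Lemma 2 to longer blocks gives the main theorem.

**Theorem 5 (Weak convergence theorem)** In the setting of Theorem 3,

$$\lim_{k\to\infty}\|\nabla E(\omega^k)\|=0.$$

**Proof** Fix $\varepsilon>0$ with $4L\varepsilon\le1$. Given $k$, let $n=\lfloor k/J\rfloor$, and let $m>n$ be the first index with $h=\eta_n+\dots+\eta_{m-1}\ge\varepsilon$. This index exists by (1.4). Since the learning rates tend to zero, $h\le2\varepsilon$ for all large $k$. Then (2.1) gives

$$\|\nabla E(\omega^k)\|^2\le\frac2\varepsilon|E_n-E_m|+8K\varepsilon^2E_n .$$

As $k\to\infty$, both $E_n$ and $E_m$ tend to $E_*$. Therefore $\limsup_{k\to\infty}\|\nabla E(\omega^k)\|^2\le8K\varepsilon^2E_*$. Letting $\varepsilon\to0$ finishes the proof. ∎

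**Remark** The proofs of Theorems 3 and 5 use only $E\ge0$, Lemma 1 and (1.4). Lemma 1 holds for any nonnegative functions $e_i$ with $L_i$-Lipschitz gradients, by the same Taylor estimate. The argument therefore also proves [5, Proposition 3.3], so its brevity does not depend on the special form of the network.

## 4 An example

In [1], boundedness and weak convergence are deduced from [1, Theorem 5], whose proof is omitted there. That theorem asserts that $E_{n+1}\le E_n$ for all $n$, provided that, in our notation,

$$\|\nabla E(\omega^0)\|^2\ge\gamma\eta_0\sum_{i=1}^J\|\nabla e_i(\omega^0)\|^2. \tag{4.1}$$

Here $\gamma$ is the constant constructed in [1, Lemma 4], and one value of it serves for all $\eta_0\le1$. Thus (4.1) holds for all small $\eta_0$ whenever $\nabla E(\omega^0)\ne0$. We show that the error can nevertheless increase for arbitrarily small $\eta_0$.

Take $N=1$, $J=2$, $\sigma(t)=1/(1+e^{-t})$, $\lambda=1$, $\beta=\frac12$ and $\omega^0=1$. Use the samples

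$$\{\xi^1=1,\ O^1=1\},\qquad\{\xi^2=-1,\ O^2=1\}$$

in this order in every cycle. Then $f_1=f_2=f$, where

$$f'=-\sigma(1-\sigma)^2<0,\qquad|f''|=\sigma(1-\sigma)^2|3\sigma-1|\le\tfrac12 .$$

So Assumption 1 holds, and $\phi(t)=f(t)+t^2/2$ satisfies $\phi''\ge\frac12$. The error $E(\omega)=\phi(\omega)+\phi(-\omega)$ is even and strictly convex. Its only minimizer is $0$, and $E'(1)\ne0$.

Put $x_n=\omega^{2n}$ and $c=\min_{[0,1]}(-f')>0$, and let $\eta_0\le1$. If $x_n\in[0,1]$, the intermediate weight $u=(1-\eta_n)x_n-\eta_nf'(x_n)$ is at least $c\eta_n$. Hence

$$x_{n+1}=x_n-\eta_n\big[\phi'(x_n)-\phi'(-u)\big]\le x_n-\frac{\eta_n}2(x_n+u)\le\Big(1-\frac{\eta_n}2\Big)x_n-\frac c2\eta_n^2. \tag{4.2}$$

Fix any $\delta\in(0,1]$, and first take $\eta_0=\delta$. Suppose that all $x_n$ are nonnegative. By (4.2) they all lie in $[0,1]$. Multiplying (4.2) by $1/\eta_{n+1}=(1+\eta_n/2)/\eta_n$ gives

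$$\frac{x_{n+1}}{\eta_{n+1}}\le\frac{x_n}{\eta_n}-\frac c2\eta_n,$$

which contradicts $\sum\eta_n=\infty$. So $x_p<0$ for some $p$.

Keep this $p$ and vary $\eta_0$. Since $\eta_n=\eta_0/(1+n\eta_0/2)$, the weight $x_p$ depends continuously on $\eta_0$ and tends to $1$ as $\eta_0\to0$. Hence $x_p=0$ for some $\eta_0\in(0,\delta)$. For this learning rate, (4.2) gives $x_{p+1}<0$, and so

$$E_{p+1}>E(0)=E_p .$$

If $\delta$ is small, (4.1) holds as well. Only the first $p+1$ permutations matter for this increase, so it also occurs with positive probability under independent uniform reshuffling. The monotonicity assertion of [1] is therefore false as stated, while its boundedness and weak convergence theorems hold by Section 3.
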